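# Joint Failures in Multi-task Representation Learning for Fixed Budget Linear and Bilinear Bandits

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-task learning, Pure exploration, Optimal design, Error exponents

## Summary

Tasks that learn a representation together also share its mistakes. We ask how likely it is that $s$ tasks all finish a fixed budget experiment with a bad arm. For linear bandits we find the minimax exponent of this probability, with its leading constant, on every arm set. Sharing helps greatly against isolated failures and gives no leading-order help against large ones. Moreover, a learner that is optimal against isolated failures can be forced to handle large ones far worse than a learner that shares nothing.

## Contribution(s)

1. We prove a lower bound on the probability of $s$ simultaneous failures, and a trade-off between single and mass failures.
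   **Context:** Mukherjee et al. (2025) and Du et al. (2023) study the event that at least one task fails.
2. We give an algorithm that matches both bounds to leading order and needs no eigenvalue condition.
   **Context:** Those works recover the representation by matrix perturbation, which requires a spectral gap, and do not determine leading constants.
3. We extend the analysis to bilinear bandits, up to absolute constants, with a finite budget guarantee.
   **Context:** Mukherjee et al. (2025) leave bilinear lower bounds open.

## Abstract

We study fixed budget pure exploration in $M$ linear bandit tasks whose parameters lie in an unknown $k$-dimensional subspace of $\mathbb R^d$. Each task receives $n$ pulls and has leverage at most $h$. We show that the minimax probability that at least $s$ tasks return an $\varepsilon$-suboptimal arm decays as
$$\exp\Big(-(1+o(1))\,\frac{ns\varepsilon^2}{2\,(k+d\min\{1,sh\})}\Big).$$
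Here $n\to\infty$ first, and the $o(1)$ vanishes as $k$, $d/k$ and $1/h$ grow, uniformly over arm sets. The upper bound rests on a deterministic inequality for singular value shrinkage and a matching concave design criterion. We also find the leading-order trade-off between single and mass failures, and treat bilinear bandits.

## 1 Introduction

In multi-task representation learning (MTRL), related decision problems are solved through a common low-dimensional feature map. Mukherjee et al. (2025) introduced the fixed budget version for linear and bilinear bandits. Their algorithm FB-DOE estimates the feature map from all tasks, and then runs OD-LinBAI (Yang & Tan, 2022) in each task. Their linear error bound has one term for a wrong representation and one for a wrong arm within a task.

These two accidents have different consequences. The second spoils one task, while the first may spoil many. If the tasks are diseases and the arms are treatments, one wrong recommendation and a hundred wrong recommendations should not count as the same event. Correlated mistakes from shared components are a known concern in machine learning (Bommasani et al., 2022). To our knowledge their optimal probability has not been studied in MTRL.

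Earlier theory addresses other quantities. Du et al. (2023) and Mukherjee et al. (2023) bound the fixed confidence cost of solving every task. Du et al. (2021) and Chen et al. (2022) bound the average prediction risk of a target task, the latter through a quantity similar to our leverage. Cai et al. (2026) give sharp rates for subspace estimation in terms of the weakest task direction. Jedra et al. (2024) obtain row-wise subspace guarantees for low-rank bandits, which depend on incoherence and conditioning. Song & Fellouris (2019) control the probability of $s$ errors in sequential testing, but for streams with no shared structure. We ask:

> **1)** What is the best exponent for the probability that $s$ tasks fail together?
> **2)** Can one algorithm be optimal for both small and large $s$?

Our answers are as follows.

**1)** The optimal exponent is that of $s$ independent tasks of dimension $k+d\min\{1,sh\}$ (Theorems 1 and 3). For diverse tasks, $h\asymp k/M$. The exponent then grows linearly until $s\asymp M/d$, stays within a constant factor until $s\asymp M/k$, and afterwards matches that of learning each task alone.

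**2)** No algorithm is optimal for both. On the canonical basis, the attained fractions of the two benchmark exponents sum to at most $1+o(1)$ (Theorem 2). Our algorithm traces this frontier.

**3)** For bilinear bandits the corresponding dimension is $k_1k_2+d_1d_2\min\{1,sh\}$ up to constants, even when each task has rank one (Theorems 4 and 5).

## 2 Joint Failures in MTRL Linear Bandits

### 2.1 Preliminaries

The tasks share a set $\mathcal X$ of $A$ arms that spans $\mathbb R^d$. Task $m\in[M]$ has parameter $\theta_m=Bw_m$, where $B\in\mathbb R^{d\times k}$ is unknown and $k$ is known. Thus $\Theta=[\theta_1,\dots,\theta_M]$ has rank at most $k$. In each of $n$ rounds the learner pulls one arm $x_{m,t}$ in every task, and observes $\langle x_{m,t},\theta_m\rangle$ plus independent $N(0,1)$ noise. The total budget is $Mn$.

The learner then recommends arms $\hat x_m$. Define
$$R_m=\max_{x\in\mathcal X}\langle x-\hat x_m,\theta_m\rangle,\qquad N_\varepsilon=\#\{m:R_m\ge\varepsilon\}.$$
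If $\varepsilon$ is the smallest positive gap, $N_\varepsilon$ counts the misidentified tasks. For a distribution $\lambda$ on $\mathcal X$, write $V(\lambda)=\sum_x\lambda(x)xx^\top$. Write $\|u\|_Q^2=u^\top Qu$.

Let $\Pi\in\mathbb R^{M\times M}$ be the orthogonal projector onto the row space of $\Theta$. The **leverage** of a group $S\subseteq[M]$ is
$$\eta(S)=\|\Pi_{S,S}\|_{\rm op}.$$
Equivalently, it is the least $\eta\ge0$ with $\sum_{m\in S}\theta_m\theta_m^\top\preceq\eta\sum_{m\in[M]}\theta_m\theta_m^\top$. It is unchanged when $\Theta$ is rescaled, so it imposes no signal strength.

For $h\in(0,1]$, let $\mathcal P(k,h)$ be the set of instances of rank at most $k$ with $\Pi_{mm}\le h$ for all $m$. In this class $\eta(S)\le\min\{1,|S|h\}$. The usual diversity assumption, $\|w_m\|\le1$ and $\frac1M\sum_m w_mw_m^\top\succeq\frac{c_0}kI$, gives $\Pi_{mm}\le k/(c_0M)$.

For a policy, specified for each $n$, put
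$$p_n(s)=\sup_{\Theta\in\mathcal P(k,h)}\mathbb P_\Theta(N_\varepsilon\ge s),\qquad e(s)=\liminf_{n\to\infty}\frac1n\log\frac1{p_n(s)}.$$
Let $e^*(s)$ be the supremum of $e(s)$ over policies. In this section $g=\lfloor1/h\rfloor+1$ and $d'=d-k+1$. In comparisons of exponents, $o(1)$ refers to the limit $k\to\infty$, $k/d\to0$, $h\to0$.

### 2.2 Lower Bounds

**Theorem 1 (Lower bound).** *Let $k\ge2$ and $M\ge\max\{kg,2s\}$. Suppose $D^-:=k-1+d'\min\{1,s/g\}\ge16$, and put $\delta=(D^-)^{-1/4}$. For every arm set, policy and budget,*
$$p_n(s)\ge\frac14\exp\Big(-\frac{ns\varepsilon^2}{2(1-\delta)^4D^-}\Big).$$

**Theorem 2 (Trade-off).** *Let $\mathcal X$ be the canonical basis, $k\ge3$, $d'\ge4$ and $M\ge kg$. Put $s^*=\lceil(1-1/\sqrt{d'})g\rceil$. Every policy satisfies*
$$(k-2)\log\frac1{4p_n(1)}+\frac{d'-\sqrt{d'}}g\,\log\frac1{4p_n(s^*)}\le\frac{n\varepsilon^2}2.$$

**Discussion 1.** In terms of exponents, Theorem 2 says
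$$\frac{e(1)}{\varepsilon^2/(2k)}+\frac{e(s^*)}{s^*\varepsilon^2/(2d)}\le1+o(1).\tag{1}$$
We will see that the second denominator is attained by solving the tasks separately. The first is the optimal single-failure exponent when $dh/k\to0$, which for diverse tasks means $M\gg d$. In that regime, a policy that is optimal to leading order for $\mathbb P(N_\varepsilon\ge1)$ keeps only a vanishing fraction of the exponent that separate learners have against $s^*$ failures.

**Proof (Overview):** We start from an instance in which a group of tasks has parameter zero. The alternative gives that whole group a new common direction, and also moves about $s$ of its members within the old representation. A compound optimal design (Läuter, 1974) balances the two changes so that no arm detects them quickly. Making the two changes separately gives Theorem 2. See Appendix A.1.

### 2.3 Proposed Algorithm FB-SOD

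Our algorithm, **F**ixed **B**udget **S**hrinkage **O**ptimal **D**esign, has a parameter $\alpha\in(0,1]$. This is the group leverage against which it is tuned. Set
$$D=k+\alpha d,\quad J=\lceil D^{2/5}\rceil,\quad T=\lceil\sqrt n\rceil,\quad \sigma^2=\frac D{bT},\quad \ell=\Big\lceil\frac{2J}{\sigma^2}\Big\rceil,$$
where $b$ is the largest integer with $(T+d)(b+A)+A+J\ell\le n$. The left side bounds the number of pulls per task. We take $n$ large enough that $b\ge1$.

#### 2.3.1 Stage 1: Estimation by shrinkage

This stage keeps an unconstrained estimate $Y\in\mathbb R^{d\times M}$ and never commits to a subspace. It shrinks the singular values of $Y$ by factors that sum to at most $k$. Its design maximizes
$$\Phi_Y(\lambda)=\alpha\log\det V(\lambda)+\min_{\kappa\ge1}\Big\{\log\det\Big(I+\frac b\kappa Y^\top V(\lambda)Y\Big)+k\log\kappa\Big\}.\tag{2}$$
The first term explores all directions, and the second favors those that the tasks appear to use. As a minimum of concave functions, $\Phi_Y$ is concave.

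#### 2.3.2 Stage 2: Testing the leaders

A wrong recommendation can come from underrating the best arm or from overrating another. Stage 2 removes most of the second effect by repeatedly sampling the current leader. It uses an $O(D^{-1/5})$ fraction of the budget.

**Algorithm 1: FB-SOD**

1. Let $\pi$ be a G-optimal design. In every task pull each $x$ exactly $\lceil d(b+A)\pi(x)\rceil$ times. Let $V_0$ be the Gram matrix of one task's pulls, and $Y_1$ the matrix of least squares estimates.
2. For $t=1,\dots,T$:
   - Let $\lambda_t$ maximize $\Phi_{Y_t}$, with inner minimizer $\kappa_t$. Set
   $$V_t=bV(\lambda_t),\quad \Gamma_t=Y_t(\kappa_tI+Y_t^\top V_tY_t)^{-1}Y_t^\top,\quad Q_t=\Gamma_t+\alpha V_t^{-1}.$$
   - In every task pull each $x$ exactly $\lceil b\lambda_t(x)\rceil$ times. Let $X_t$ have these arms as rows, and let $O_t$ hold the rewards, one column per task.
   - Set $Y_{t+1}=Y_t+V_0^{-1}X_t^\top(O_t-X_tY_t)$.
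3. Set $\widetilde\Theta=T^{-1}\sum_{t=1}^T\Gamma_tV_tY_t$ and $Q=T^{-2}\sum_{t=1}^TQ_t$.
4. **(Stage 2)** In each task $m$ start from $u_1=\tilde\theta_m$. For $j=1,\dots,J$, pull $x_j\in\arg\max_x\langle x,u_j\rangle$ exactly $\ell$ times, with mean reward $\bar y_j$, and set
$$u_{j+1}=u_j+\sigma^{-2}Qx_j(\bar y_j-\langle x_j,u_j\rangle).$$
5. In each task recommend the $x_j$ with the largest $\bar y_j$.

### 2.4 Probability of Error

Put $D^+=(1+2J^{-1/2})^2(D+2J^2)=D\,(1+O(D^{-1/5}))$.

**Theorem 3.** *For every arm set, every $\Theta$ of rank at most $k$, and every $y>0$, FB-SOD satisfies*
$$\mathbb P\Big(\exists S\subseteq[M]:\ \sum_{m\in S}R_m^2\ge y\max\Big\{1,\frac{\eta(S)}\alpha\Big\}\Big)\le\exp\Big(-\frac{ny}{2D^+}+C\sqrt n\log n\Big),$$
*where $C$ depends only on $M,d,A,y$.*

**Corollary 1.** *Let $17\le k\le d/2$ and $M\ge\max\{kg,2s\}$. On every arm set,*
$$e^*(s)=\big(1+O(k^{-1/5}+k/d+h)\big)\,\frac{s\varepsilon^2}{2\,(k+d\min\{1,sh\})},$$
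*with an absolute constant in the $O(\cdot)$. FB-SOD attains this with $\alpha=\min\{1,sh\}$. With $\alpha=k/d$ it attains $(\frac12-o(1))\,e^*(s)$ for all such $s$ and $h$ at once.*

**Discussion 2.** There are three regimes.

| Failures | Range when $h\asymp k/M$ | Order of $e^*(s)/\varepsilon^2$ |
|---|---|---|
| $s\le k/(dh)$ | $s\lesssim M/d$ | $s/k$ |
| $k/(dh)\le s\le1/h$ | $M/d\lesssim s\lesssim M/k$ | $1/(dh)$ |
| $s\ge1/h$ | $s\gtrsim M/k$ | $s/d$ |

Across the middle regime the number of failures grows by a factor $d/k$, while the exponent changes by a factor of at most $2+o(1)$.

Running FB-SOD separately in each task, with $M=k=\alpha=1$, gives exponent $(1-o(1))s\varepsilon^2/(2d)$ by independence. So in the last regime sharing does not improve even the leading constant. These are worst-case statements. On a given instance Theorem 3 uses $\eta(S)$, which may be much smaller than $\min\{1,sh\}$.

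For $\alpha\in[h,1]$, Theorem 3 makes the two ratios in (1) at least $(1-o(1))k/D$ and $(1-o(1))\alpha d/D$. These sum to $1-o(1)$, so FB-SOD attains the frontier. By (1), the factor $\frac12$ in Corollary 1 cannot be improved in general.

Stage 1 also gives a gap-dependent guarantee. Suppose each task has a unique best arm, with gaps $\Delta_{m,2}\le\Delta_{m,3}\le\cdots$.

**Corollary 2.** *Let $L=\lceil D\rceil<A$ and $H_m=\max_{2\le i\le L+1}i/\Delta_{m,i}^2$. Spend half the budget on steps 1–3. In each task keep the $L$ arms ranked highest by $\tilde\theta_m$, and spend the other half running OD-LinBAI on them as unrelated arms. If $\eta(S)\le\alpha$, then*
$$\mathbb P(\text{all tasks in }S\text{ are misidentified})\le\exp\Big(-\sum_{m\in S}\frac n{64H_m\lceil\log_2L\rceil}+o(n)\Big).$$

For $\alpha=k/d$ and $k\ge2$ we have $L=2k$ and $H_m\le3\max_{2\le i\le k}i/\Delta_{m,i}^2$. The case $|S|=1$ thus gives the rate sought by Mukherjee et al. (2025), with $n$ counted per task, assuming only $h\le k/d$.

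**Proof (Overview):**

**Step 1 (Shrinkage).** We split the error of the shrunk estimate exactly into two parts. One lies in an ellipsoid of trace at most $k$. The other lies in the row space of $\Theta$, so a group receives at most an $\eta(S)$ share of it. Their squared norms together are at most the squared error before shrinkage, plus $k$ (Lemma A.2).

**Step 2 (Design).** The optimality condition for (2) turns the trace bound into a bound for every arm (Lemma A.3).

**Step 3 (Adaptivity).** We must control the error of $Y_t$ in the metric of a design chosen from $Y_t$. The update in step 2 does this with constant one (Lemma A.4), and the same lemma handles Stage 2.

**Technical challenge:** A wrong representation is one of the events that determine the exponent, so we cannot condition it away. The new ingredients are Lemma A.2 and criterion (2). Ridge matrices with trace $k$ appear in randomized linear algebra (Dereziński et al., 2020). Lemma A.4 is the energy inequality for least mean squares (Hassibi et al., 1996). On the canonical basis, our update resembles the stored means in the delayed tracking of Komiyama et al. (2022). Full proofs are in Appendix A.2.

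## 3 Joint Failures in MTRL Bilinear Bandits

### 3.1 Preliminaries

An arm is now a pair from finite spanning sets $\mathcal X\subset\mathbb R^{d_1}$ and $\mathcal Z\subset\mathbb R^{d_2}$. Its mean in task $m$ is $x^\top\Theta_mz$, where $\Theta_m=B_1C_mB_2^\top$ and $B_i\in\mathbb R^{d_i\times k_i}$. Put $K=k_1k_2$ and $A=|\mathcal X||\mathcal Z|$.

Choose $2d_1$ left arms, with repetition, whose Gram matrix has maximal determinant. Change coordinates so that this matrix is $I$, and do the same on the right. By Lemma A.5, all arms then have norm at most one.

Let $\eta_1(S)$ be the least $\eta\ge0$ with
$$\sum_{m\in S}\Theta_m\Theta_m^\top\preceq\eta\sum_{m\in[M]}\Theta_m\Theta_m^\top,$$
and define $\eta_2(S)$ likewise from $\Theta_m^\top\Theta_m$. If both are at most $h$ on singletons, both are at most $\min\{1,|S|h\}$ on $S$.

### 3.2 Proposed Algorithm

Here a two-stage method suffices for the correct order. Its two-level ridge penalty follows Jun et al. (2019). Let $n\ge8d_1d_2$.

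#### 3.2.1 Stage 1: Estimating the two subspaces

In every task, pull each of the $4d_1d_2$ chosen pairs $\lfloor n/(8d_1d_2)\rfloor$ times and form the least squares estimate $Y_m$. Let $P_1$ project onto the top $k_1$ eigenvectors of $\sum_mY_mY_m^\top$, and $P_2$ onto the top $k_2$ eigenvectors of $\sum_mY_m^\top Y_m$.

#### 3.2.2 Stage 2: Per task ridge regression

Write $\phi=x\otimes z$ for the feature of a pair. Put $P=P_1\otimes P_2$, $N=\lfloor n/2\rfloor$ and $\Lambda=(N/K)(I-P)$. Choose $\phi_1,\dots,\phi_N$ to maximize $\det(\Lambda+\sum_i\phi_i\phi_i^\top)$, and pull them in every task. Fit least squares to these observations with penalty $\|\theta\|_\Lambda^2$, and recommend the pair with the largest fitted mean.

### 3.3 Probability of Error

**Theorem 4.** *Fix a group $S$ of size $s$ and $u>0$, and put $v_i=k_id_i+u$. With probability at least $1-7e^{-u}$,*
$$\sum_{m\in S}R_m^2\le\frac Cn\Big[K\big(s\log(2A)+u\big)+d_1d_2\sum_{i:\,k_i<d_i}\eta_i(S)\big(v_i+\sqrt{Mk_id_{3-i}v_i}\big)\Big],$$
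*where $C$ is an absolute constant.*

**Theorem 5 (Lower bound).** *Take canonical arms and $2\le k_i\le d_i/2$. Let $g=\lceil1/h\rceil$ and $M\ge\max\{k_1,k_2\}g+\max\{g,2s\}$. For every policy and $n$ there is an instance with singleton leverages at most $h$, in which each task has mean $\Delta>0$ on one arm and zero on the others, such that*
$$\mathbb P(N_\Delta\ge s)\ge\frac14\exp\Big(-\frac{20\,ns\Delta^2}{k_1k_2+d_1d_2\min\{1,sh\}}\Big).$$
*The same holds for linear bandits with $2\le k\le d/2$, on replacing $k_1k_2$ and $\max\{k_1,k_2\}$ by $k$, and $d_1d_2$ by $d$.*

**Discussion 3.** In Theorem 4 take $u$ to be a small constant times $ns\varepsilon^2/(K+d_1d_2\min\{1,sh\})$. The terms in the bracket that are not linear in $u$ are $O(\sqrt n)$. A union bound over $S$ then matches the exponent of Theorem 5 up to a constant. With $d_2=k_2=1$, Theorem 4 is also a finite budget bound for linear bandits.

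The linear instances of Theorem 5 have unique best arms. If $\Delta\le1$ and $M\le3kg$, they satisfy the usual diversity assumption with $c_0=\Delta^2/3$. So the three regimes also occur for exact identification under that assumption.

For $s=1$, the proof bounds the bilinear exponent by $4\Delta^2/(k_1k_2)$ on tasks of rank $r=1$. Theorem 3 of Mukherjee et al. (2025) states an exponent of order $\Delta^2/((k_1+k_2)r)$, up to logarithms. That order cannot hold on these instances when $k_1=k_2$ is large.

**Proof (Overview):** We bound the total signal missed by $P_1$ and $P_2$, which requires no spectral gap. Leverage limits the share of it that falls on $S$. The ridge design converts that share into prediction error at constant cost. See Appendix A.3.

## 4 Conclusions and Future Directions

In the worst case, a group of leverage $\eta$ fails as if its members were independent tasks of dimension $k+\eta d$. The probability that some task fails therefore gives an incomplete account of MTRL, and optimizing it can make large failures much more likely.

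Our sharp constants concern exponents as $n\to\infty$, and the remainder in Theorem 3 grows with $M$. Sharp constants at finite budgets, for small $k$, and for bilinear bandits remain open, as does adaptation to unknown $k$.

## A Appendix

We use two published results. A G-optimal design $\pi$ satisfies $x^\top V(\pi)^{-1}x\le d$ for all $x\in\mathcal X$ (Kiefer & Wolfowitz, 1960). With budget $n$ on $L$ unrelated arms, OD-LinBAI errs with probability at most $\exp(-n/(32H\lceil\log_2L\rceil)+O(1))$ as $n\to\infty$, where $H=\max_{2\le i\le L}i/\Delta_i^2$ (Yang & Tan, 2022, Theorem 2).

### A.1 Lower Bounds for Linear Bandits

**Lemma A.1.** *Let $\Theta^0$ be an instance, and let $\Theta^\omega$ be drawn at random from a finite family. Consider an event depending on $\omega$ and on the history, including the recommendations. Let $q_0$ be its probability when the history is generated by $\Theta^0$ independently of $\omega$, and $q_1$ its probability when the history is generated by $\Theta^\omega$. Then*
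$$q_0\log\frac1{q_1}-\log2\le\frac12\,\mathbb E_\omega\mathbb E_{\Theta^0}\sum_{m,t}\langle x_{m,t},\theta^\omega_m-\theta_m^0\rangle^2.$$

*Proof.* The right side is the relative entropy between the two joint laws (Lattimore & Szepesvári, 2020, Lemma 15.1). By data processing it is at least the binary relative entropy of $q_0$ and $q_1$, which is at least the left side. ∎

**Proof of Theorem 1.** Put $s'=\lfloor s/(1-\delta)\rfloor$. Since $\delta\le\frac12$, we have $s\le s'\le2s$ and $(1-\delta)s'>s-1$. Fix a set $\mathcal G$ of $\max\{g,s'\}$ tasks, and put
$$\alpha=s'/|\mathcal G|,\qquad D_0=(1-\alpha)(k-1)+\alpha d\ge D^-.$$

**Step 1 (Design).** Fix $B_0\in\mathbb R^{d\times(k-1)}$ of full column rank. Let $\pi$ maximize
$$(1-\alpha)\log\det(B_0^\top V(\pi)B_0)+\alpha\log\det V(\pi).$$
Write $V=V(\pi)$, $P=B_0(B_0^\top VB_0)^{-1}B_0^\top$ and $P'=V^{-1}-P$. The matrices $V^{1/2}PV^{1/2}$ and $V^{1/2}P'V^{1/2}$ are complementary orthogonal projectors.

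The partial derivative of the criterion at arm $z$ is $z^\top(P+\alpha P')z$, and its $\pi$-average is $D_0$. By optimality,
$$z^\top(P+\alpha P')z\le D_0\quad\text{for all }z\in\mathcal X,\tag{3}$$
with equality on the support of $\pi$.

**Step 2 (Instances).** If $\alpha=1$, let $\Theta^0=0$. Otherwise $|\mathcal G|=g$. In that case take disjoint sets $\mathcal A_1,\dots,\mathcal A_{k-1}$ of $g$ tasks outside $\mathcal G$. In $\Theta^0$, tasks in $\mathcal A_i$ have parameter $\rho B_0e_i$, and all others have parameter zero.

Draw $x\sim\pi$ and, independently, a uniform subset $S\subseteq\mathcal G$ of size $s'$. Obtain $\Theta^{x,S}$ from $\Theta^0$ by setting
$$\theta_m=c\,(\mathbf 1\{m\in S\}P+\alpha P')x\quad(m\in\mathcal G),\qquad c=\frac\varepsilon{(1-\delta)D_0}.$$

We check that $\Theta^{x,S}\in\mathcal P(k,h)$. If $\alpha=1$, its row space is spanned by $\mathbf 1_{\mathcal G}$, and $1/|\mathcal G|<h$. Otherwise write $cPx=B_0a$. The row space lies in the span of the $k$ vectors $\mathbf 1_{\mathcal G}$ and $\mathbf 1_{\mathcal A_i}+(a_i/\rho)\mathbf 1_S$. As $\rho\to\infty$, the projector onto this span tends to one whose diagonal entries are at most $1/g<h$. There are finitely many pairs $(x,S)$, so one large $\rho$ serves them all.

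**Step 3 (Information).** For a fixed arm $z$ and $m\in\mathcal G$, the projector identities give
$$\mathbb E_x\langle z,\theta_m\rangle^2=c^2\big(\mathbf 1\{m\in S\}z^\top Pz+\alpha^2z^\top P'z\big).\tag{4}$$
Since $\mathbb P(m\in S)=\alpha$, (3) bounds the average of (4) over $S$ by $c^2\alpha D_0$. The right side of Lemma A.1 is therefore at most
$$\frac{n|\mathcal G|c^2\alpha D_0}2\le\frac{ns\varepsilon^2}{2(1-\delta)^3D^-}.$$

**Step 4 (Failures).** For $m\in S$, equality in (3) gives $\langle x,\theta_m\rangle=cD_0$. Hence $R_m\ge\varepsilon$ unless $\langle\hat x_m,\theta_m\rangle>\delta cD_0$.

When the history is generated by $\Theta^0$, the recommendations are independent of $(x,S)$. Given $S$, (3), (4) and Markov's inequality bound the probability of this exception by $1/(\delta^2D_0)\le\delta^2$ for each $m\in S$. So with probability at least $1-\delta$ there are fewer than $\delta s'$ exceptions. Then more than $(1-\delta)s'>s-1$ tasks fail.

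Apply Lemma A.1 to the event $N_\varepsilon\ge s$, with regret measured in $\Theta^{x,S}$. We have $q_0\ge1-\delta$ and $q_1\le p_n(s)$. Since $2^{-1/(1-\delta)}\ge\frac14$, the theorem follows. ∎

**Proof of Theorem 2.** In $\Theta^0$, give parameter $\varepsilon e_i$ to $g$ tasks for each $i<k$, and zero to the rest. Let $\mathcal G$ consist of $g$ zero tasks. Let $\beta$ be the expected fraction of their pulls spent on $e_1,\dots,e_{k-1}$. Both families below have rank at most $k$ and leverages at most $1/g$.

First, give one uniformly chosen task of $\mathcal G$ the parameter $\varepsilon e_j$, with $j$ uniform in $[k-1]$. The event that this task fails has $q_0\ge1-1/(k-1)$. The right side of Lemma A.1 is $\beta n\varepsilon^2/(2(k-1))$. Using $k-1\le2(k-2)$, we get
$$(k-2)\log\frac1{4p_n(1)}\le\frac{\beta n\varepsilon^2}2.$$

Second, give all of $\mathcal G$ the parameter $\varepsilon e_j$, with $j$ uniform in $\{k,\dots,d\}$. At most $\sqrt{d'}$ arms are recommended by more than $g/\sqrt{d'}$ tasks of $\mathcal G$. So the event $N_\varepsilon\ge s^*$ has $q_0\ge1-1/\sqrt{d'}$. The right side of Lemma A.1 is $(1-\beta)gn\varepsilon^2/(2d')$. Using $d'\le2(d'-\sqrt{d'})$, we get
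$$\frac{d'-\sqrt{d'}}g\log\frac1{4p_n(s^*)}\le\frac{(1-\beta)n\varepsilon^2}2.$$
Add the two inequalities. ∎

### A.2 Upper Bounds for Linear Bandits

We use the following consequence of Cauchy–Schwarz. If $\sum_iW_i\succ0$ with each $W_i\succeq0$, then
$$\Big\|\sum_iW_i^{1/2}z_i\Big\|^2_{(\sum_iW_i)^{-1}}\le\sum_i\|z_i\|^2.\tag{5}$$

**Lemma A.2 (Shrinkage).** *Let $Y,\Theta\in\mathbb R^{d\times M}$ with $\operatorname{rank}\Theta\le k$, and let $\kappa,\alpha>0$. Put $F=YY^\top(YY^\top+\kappa I)^{-1}$, and let $y_m$ be column $m$ of $Y$. For every $S$,*
$$\sum_{m\in S}\|Fy_m-\theta_m\|^2_{(F+\alpha I)^{-1}}\le\max\Big\{1,\frac{\eta(S)}\alpha\Big\}\Big(\|Y-\Theta\|_{\rm F}^2+\kappa(k-\operatorname{tr}F)\Big).$$

*Proof.* Take a singular value decomposition $Y=\sum_ia_iu_iv_i^\top$ with $a_i>0$. Put $f_i=a_i^2/(a_i^2+\kappa)$ and $c_i=\|\Pi v_i\|^2$. Then $\sum_if_i=\operatorname{tr}F$ and $\sum_ic_i\le k$. Define
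$$Z=\sum_if_i^{-1/2}a_iu_i(f_iv_i-\Pi v_i)^\top,\qquad U=(Y-\Theta)\Pi.$$
We have $F^{1/2}Z=FY-Y\Pi$ and $\Theta\Pi=\Theta$, so
$$FY-\Theta=F^{1/2}Z+U.$$
Using $a_i^2/f_i=a_i^2+\kappa$ and $a_i^2f_i=a_i^2-\kappa f_i$,
$$\|Z\|_{\rm F}^2=\sum_i\frac{a_i^2}{f_i}(f_i^2-2f_ic_i+c_i)=\sum_ia_i^2(1-c_i)+\kappa\sum_i(c_i-f_i).$$
Also $\sum_ia_i^2(1-c_i)=\|Y(I-\Pi)\|_{\rm F}^2=\|(Y-\Theta)(I-\Pi)\|_{\rm F}^2$. Hence
$$\|Z\|_{\rm F}^2+\|U\|_{\rm F}^2\le\|Y-\Theta\|_{\rm F}^2+\kappa(k-\operatorname{tr}F).$$
By (5), the summand for task $m$ is at most $\|Ze_m\|^2+\|Ue_m\|^2/\alpha$. Since $U=U\Pi$, we have $\sum_{m\in S}\|Ue_m\|^2\le\eta(S)\|U\|_{\rm F}^2$. Sum over $S$. ∎

**Lemma A.3 (Design).** *Put $F_t=V_t^{1/2}\Gamma_tV_t^{1/2}$. Then $0\le\kappa_t(k-\operatorname{tr}F_t)\le k$, and $x^\top Q_tx\le D/b$ for all $x\in\mathcal X$.*

*Proof.* Write $Y=Y_t$. For a design $\lambda$ let $\bar Y=(bV(\lambda))^{1/2}Y$ and $F(\kappa)=\bar Y\bar Y^\top(\bar Y\bar Y^\top+\kappa I)^{-1}$. At $(\lambda_t,\kappa_t)$ this matrix is $F_t$.

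The expression in braces in (2) has $\kappa$-derivative $(k-\operatorname{tr}F(\kappa))/\kappa$. The trace is strictly decreasing in $\kappa$ unless it vanishes. So the minimizer is unique, and is the least $\kappa\ge1$ with $\operatorname{tr}F(\kappa)\le k$. Either $\kappa_t=1$ or $\operatorname{tr}F_t=k$, which gives the first claim.

The minimizers are bounded uniformly in $\lambda$, because $\operatorname{tr}F(\kappa)\le\|\bar Y\|_{\rm F}^2/\kappa$. The second term of (2) is thus continuous, and since $\alpha>0$ a maximizer exists with $V_t\succ0$. By Danskin's theorem, $\Phi_Y$ is differentiable there, with partial derivatives $b\,x^\top Q_tx$. At a maximum over the simplex, each of these is at most their $\lambda_t$-average. That average is $\operatorname{tr}(Q_tV_t)=\operatorname{tr}F_t+\alpha d\le D$. ∎

**Lemma A.4 (Energy inequality).** *Let $V\succ0$, $X^\top X\preceq V$ and $u_+=u+V^{-1}X^\top(X\theta+\xi-Xu)$. Let $\xi'$ be the projection of $\xi$ onto the range of $X$. Then*
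$$\|u_+-\theta\|_V^2+\|X(u-\theta)\|^2\le\|u-\theta\|_V^2+\|\xi'\|^2.$$

*Proof.* Replacing $\xi$ by $\xi'$ leaves $u_+$ unchanged. Put $a=X(u-\theta)$. Since $XV^{-1}X^\top\preceq I$,
$$\|u_+-\theta\|_V^2-\|u-\theta\|_V^2\le2\langle a,\xi'-a\rangle+\|\xi'-a\|^2=\|\xi'\|^2-\|a\|^2.\qquad∎$$

**Proof of Theorem 3.** Write $c_S=\max\{1,\eta(S)/\alpha\}$.

**Stage 1.** For each task and each of the $T+1$ batches in steps 1–2, project the noise vector onto the range of that batch's design matrix. Let $\mathcal E_1$ be the sum of the squared norms of these projections. The first batch contributes exactly $\|V_0^{1/2}(Y_1-\Theta)\|_{\rm F}^2$.

Every arm has $x^\top V_0^{-1}x\le1/(b+A)$, and $X_t$ has at most $b+A$ rows. Hence $V_t\preceq X_t^\top X_t\preceq V_0$. Summing Lemma A.4 over phases and tasks gives
$$\sum_{t=1}^T\|V_t^{1/2}(Y_t-\Theta)\|_{\rm F}^2\le\mathcal E_1.$$

Apply Lemma A.2 to $V_t^{1/2}Y_t$ and $V_t^{1/2}\Theta$. The latter has the same row space as $\Theta$, and $V_t^{1/2}Q_tV_t^{1/2}=F_t+\alpha I$. Let $z_{m,t}$ be column $m$ of $\Gamma_tV_tY_t-\Theta$. With Lemma A.3 we obtain
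$$\sum_{m\in S}\|z_{m,t}\|^2_{Q_t^{-1}}\le c_S\big(\|V_t^{1/2}(Y_t-\Theta)\|_{\rm F}^2+k\big).$$
By (5), $\|\tilde\theta_m-\theta_m\|_{Q^{-1}}^2\le\sum_t\|z_{m,t}\|^2_{Q_t^{-1}}$. Therefore, on every sample path and for every $S$,
$$\sum_{m\in S}\|\tilde\theta_m-\theta_m\|_{Q^{-1}}^2\le c_S(\mathcal E_1+kT),\qquad\max_{x\in\mathcal X}x^\top Qx\le\sigma^2.\tag{6}$$

**Stage 2.** Fix task $m$. Let $\bar\xi_{m,j}$ be the noise in $\bar y_j$, and put
$$E_m=\|\tilde\theta_m-\theta_m\|^2_{Q^{-1}}+\ell\sum_{j=1}^J\bar\xi_{m,j}^2.$$
By (6), Lemma A.4 applies with $V=Q^{-1}$, $X=x_j^\top/\sigma$ and noise $\bar\xi_{m,j}/\sigma$. As $\ell\ge\sigma^{-2}$, it gives
$$\max_j\|u_j-\theta_m\|^2_{Q^{-1}}\le E_m,\qquad\sum_{j=1}^J\langle x_j,u_j-\theta_m\rangle^2\le\sigma^2E_m.$$
Choose $j$ with the smallest summand, and let $x^*$ be a best arm. Since $x_j$ maximizes $\langle\cdot,u_j\rangle$,
$$\langle x^*-x_j,\theta_m\rangle\le|\langle x^*,u_j-\theta_m\rangle|+|\langle x_j,u_j-\theta_m\rangle|\le\sigma\sqrt{E_m}\,(1+J^{-1/2}).$$
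If another index $j'$ is recommended, the further loss is at most
$$|\bar\xi_{m,j}|+|\bar\xi_{m,j'}|\le\sqrt{2E_m/\ell}\le\sigma\sqrt{E_m/J}.$$
Put $\mathcal E=\mathcal E_1+\ell\sum_{m,j}\bar\xi_{m,j}^2$. Combining these bounds with (6), for every $S$,
$$\sum_{m\in S}R_m^2\le c_S\,\sigma^2(1+2J^{-1/2})^2(\mathcal E+kT).\tag{7}$$

**Tail bound.** Each batch is chosen before its noise is drawn. Given the past, its contribution to $\mathcal E$ is therefore chi-square. The degrees of freedom total at most $\nu=M(d(T+1)+J)=O(\sqrt n)$. Iterated conditioning gives $\mathbb Ee^{\gamma\mathcal E/2}\le(1-\gamma)^{-\nu/2}$ for $0<\gamma<1$. With $\gamma=1-n^{-1/2}$,
$$\mathbb P(\mathcal E\ge z)\le\exp\big(-(1-n^{-1/2})z/2+\tfrac\nu4\log n\big).\tag{8}$$
Since $b\le\sqrt n$ and $b$ is maximal, $bT(1+2J^2/D)\ge n-O(\sqrt n)$. Thus $\sigma^{-2}\ge n/(D+2J^2)-O(\sqrt n)$. By (7), the event in the theorem forces $\mathcal E\ge ny/D^+-O(\sqrt n)$. Apply (8). ∎

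**Proof of Corollary 1.** Put $a=\min\{1,sh\}$. If $N_\varepsilon\ge s$, some $S$ of size $s$ has $\sum_{m\in S}R_m^2\ge s\varepsilon^2$ and $\eta(S)\le a$. Theorem 3 gives
$$e(s)\ge\frac{s\varepsilon^2}{2D^+\max\{1,a/\alpha\}}.$$
The product $D\max\{1,a/\alpha\}$ equals $k+da$ for $\alpha=a$. For $\alpha=k/d$ it equals $2\max\{k,da\}\le2(k+da)$.

Conversely, $g\le(1+h)/h$ gives $D^-\ge(1-\frac1k)(1-\frac kd)(k+da)/(1+h)$. Apply Theorem 1, with $\delta\le(k-1)^{-1/4}$. ∎

**Proof of Corollary 2.** Now $\sigma^{-2}=n/(2D)-O(\sqrt n)$. If task $m$ discards its best arm, some arm with gap at least $\Delta_{m,L+1}$ is ranked above it. Hence $\Delta_{m,L+1}\le2\sigma\|\tilde\theta_m-\theta_m\|_{Q^{-1}}$.

Every $S'\subseteq S$ has $\eta(S')\le\alpha$. By (6), and (8) applied to $\mathcal E_1$, all tasks of $S'$ discard their best arm with probability at most
$$\exp\Big(-\sum_{m\in S'}\frac{n\Delta_{m,L+1}^2}{16D}+o(n)\Big)\le\exp\Big(-\sum_{m\in S'}\frac n{16H_m}+o(n)\Big).$$
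Given the first half, the runs of OD-LinBAI are independent. If task $m$ kept its best arm, its remaining arms have hardness at most $H_m$. It then errs with probability at most $\exp(-n/(64H_m\lceil\log_2L\rceil)+O(1))$. Multiply these bounds over $m\in S\setminus S'$ and sum over $S'$. ∎

### A.3 Bilinear Bandit Proofs

The first lemma is the classical exchange argument for exact designs.

**Lemma A.5.** *Let $\Lambda\succeq0$. Suppose arms $\phi_1,\dots,\phi_N$ maximize $\det(V+\Lambda)>0$, where $V=\sum_i\phi_i\phi_i^\top$, and that $t=\operatorname{tr}(V(V+\Lambda)^{-1})<N$. Then every arm satisfies $\phi^\top(V+\Lambda)^{-1}\phi\le t/(N-t)$.*

*Proof.* Call this quadratic form $v(\phi)$. Replacing $\phi_i$ by $\phi$ multiplies the determinant by
$$(1+v(\phi))(1-v(\phi_i))+(\phi^\top(V+\Lambda)^{-1}\phi_i)^2,$$
which is at most one. Summing over $i$ gives $(1+v(\phi))(N-t)\le N$. ∎

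**Lemma A.6.** *Let $Y=\Theta+\Xi\in\mathbb R^{p\times q}$, where $\operatorname{rank}\Theta\le k\le p$ and $\Xi$ has independent $N(0,1)$ entries. Let $\widehat P$ project onto the top $k$ eigenvectors of $YY^\top$, and put $v=(\sqrt{kp}+\sqrt{2u})^2$. With probability at least $1-3e^{-u}$,*
$$\|(I-\widehat P)\Theta\|_{\rm F}^2\le6v+8\sqrt{kqv}.$$

*Proof.* Call the left side $a$. Let $P_0$ be a fixed rank $k$ orthogonal projector with $P_0\Theta=\Theta$, and let $\Pi$ project onto the row space of $\Theta$. Expanding $\|\widehat PY\|_{\rm F}^2\ge\|P_0Y\|_{\rm F}^2$ gives
$$a\le2\sqrt a\,\|\Xi\Pi\|_{\rm F}+\|\widehat P\Xi\|_{\rm F}^2-\|P_0\Xi\|_{\rm F}^2.$$
Hence $a\le4\|\Xi\Pi\|_{\rm F}^2+2(\|\widehat P\Xi\|_{\rm F}^2-\|P_0\Xi\|_{\rm F}^2)$.

The supremum of $\|P'\Xi\|_{\rm F}$ over rank $k$ orthogonal projectors $P'$ is 1-Lipschitz in $\Xi$. Its mean is at most $\sqrt k\,\mathbb E\|\Xi\|_{\rm op}\le\sqrt{kq}+\sqrt{kp}$. By Gaussian concentration and the chi-square lower tail, each of
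$$\|\Xi\Pi\|_{\rm F}^2\le v,\qquad\|\widehat P\Xi\|_{\rm F}\le\sqrt{kq}+\sqrt v,\qquad\|P_0\Xi\|_{\rm F}^2\ge kq-2\sqrt{kqu}$$
fails with probability at most $e^{-u}$. Substitute these bounds and use $u\le v$. ∎

**Proof of Theorem 4.**

**Stage 1.** The entries of $Y_m-\Theta_m$ are independent centered Gaussians with a common variance of at most $16d_1d_2/n$. Let $\theta_m$ be the vectorization of $\Theta_m$. Then
$$\|(I-P)\theta_m\|^2\le\|(I-P_1)\Theta_m\|_{\rm F}^2+\|\Theta_m(I-P_2)\|_{\rm F}^2.$$
Summed over $S$, the two terms are at most $\eta_1(S)$ and $\eta_2(S)$ times their sums over $[M]$. Apply Lemma A.6, after rescaling, to $[Y_1,\dots,Y_M]$ and to $[Y_1^\top,\dots,Y_M^\top]$. With probability at least $1-6e^{-u}$,
$$\sum_{m\in S}\|(I-P)\theta_m\|^2\le\frac{Cd_1d_2}n\sum_{i:\,k_i<d_i}\eta_i(S)\big(v_i+\sqrt{Mk_id_{3-i}v_i}\big).\tag{9}$$

**Stage 2.** Put $\rho=N/K$ and $V=\sum_i\phi_i\phi_i^\top$. Let $W$ be the block of $V$ on the range of $I-P$, so $\operatorname{tr}W\le N$. The same block of $(V+\Lambda)^{-1}$ dominates $(W+\rho I)^{-1}\succeq(I-W/\rho)/\rho$. Therefore
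$$\operatorname{tr}(V(V+\Lambda)^{-1})=d_1d_2-\operatorname{tr}(\Lambda(V+\Lambda)^{-1})\le K+\operatorname{tr}W/\rho\le2K.$$
As $N\ge4K$, Lemma A.5 gives $\phi^\top(V+\Lambda)^{-1}\phi\le4K/N$ for every arm.

The prediction error at $\phi$ is a centered Gaussian of variance at most $4K/N$, plus a bias of size
$$|\phi^\top(V+\Lambda)^{-1}\Lambda\theta_m|\le\sqrt{4K/N}\,\|\theta_m\|_\Lambda=2\|(I-P)\theta_m\|.$$
Let $\zeta_m\sqrt{4K/N}$ be the largest absolute Gaussian term in task $m$. Regret is at most twice the largest prediction error, so
$$R_m^2\le32\big(K\zeta_m^2/N+\|(I-P)\theta_m\|^2\big).$$
Given Stage 1, the $\zeta_m$ are independent and $\mathbb Ee^{\zeta_m^2/4}\le\sqrt2A$. Hence $\sum_{m\in S}\zeta_m^2\le4(s\log(2A)+u)$ with probability at least $1-e^{-u}$. Combine this with (9). ∎

**Proof of Theorem 5.** Select $f\ge2s$ *free* tasks and $L\ge2$ candidate arms, and fix the other tasks. In instance $j$, every free task has mean $\Delta$ on candidate $j$ and zero elsewhere. In the reference instance the free tasks are zero.

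Under the reference instance, two candidates each receive at most $fn/(L-1)\le2fn/L$ expected pulls from free tasks. On every history, at least $s$ free tasks fail to recommend one of these two. So for one of them this event has probability at least $\frac12$. Lemma A.1 gives, on the corresponding instance,
$$\mathbb P(N_\Delta\ge s)\ge\tfrac14\exp(-2fn\Delta^2/L).\tag{10}$$

We use two constructions.

1. Take $f=2s$, with the upper left $k_1\times k_2$ block as candidates. Spread the other tasks evenly over $\max\{k_1,k_2\}$ cells that meet every row and column of this block. Then $2f/L=4s/K$.
2. Take $f=\max\{g,2s\}\le2s/\min\{1,sh\}$, with candidates $(i,j)$ for $i\ge k_1$ and $j\ge k_2$. Spread the other tasks in the same way over the upper left $(k_1-1)\times(k_2-1)$ block. Since $L\ge d_1d_2/4$, we have $2f/L\le16s/(d_1d_2\min\{1,sh\})$.

Each instance uses $k_1$ rows and $k_2$ columns, and each of these holds at least $g$ tasks. A task's left or right leverage is the reciprocal of the number of tasks in its row or column, so it is at most $h$. The claim follows from (10) and $\min\{4/a,16/a'\}\le20/(a+a')$.

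For linear bandits, use coordinates in place of cells, with $L=k$ and $L=d-k+1\ge d/2$. ∎
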